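# Recovering a Random Low-Rank Plus an Arbitrary Sparse Matrix from Compressive Measurements: An Algorithm up to Rank √N and Conditional Hardness Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when an $N\times N$ matrix $M=L+S$ can be recovered efficiently from few linear measurements, if $L$ has rank $r$ and uniformly random singular subspaces while $S$ is an arbitrary matrix with $K$ nonzero entries. Since $S$ may overwrite whole rows and columns, the target is the sum. For $r\le\sqrt N$ and every $K$, we recover $M$ stably in polynomial time from $O(rN+K\log(eN^2/K))$ Gaussian measurements. For $r\ge N^{1/2+\zeta}$ and $K=\eta N^2$, with any fixed $\zeta,\eta>0$, we show that no polynomial-time scheme recovers $M$ stably from $(1-\eta)N^2$ linear measurements, even when $L$ has Gaussian factors. The lower bound concerns inverse-polynomial noise levels. It assumes the hardness of detecting a planted sparse vector and the subexponential hardness of learning parity with noise. Under these assumptions, efficient compressive sensing at constant outlier density ends at rank $N^{1/2+o(1)}$.

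## 1 Introduction

Compressive sensing (CS) promises that a signal with few parameters can be acquired with few measurements and reconstructed quickly. Waters, Sankaranarayanan, and Baraniuk [1] asked whether this remains true for the sum of a low-rank and a sparse matrix. Their algorithm, SpaRCS, takes $y=\mathcal A(L+S)+e$ and addresses

$$\text{(P1)}\qquad \min\ \|y-\mathcal A(L+S)\|_2\quad\text{subject to}\quad \operatorname{rank}(L)\le r,\ \ \|S\|_0\le K.$$

This model limits only the total size of the support of $S$. That suits video, where a frame may be fully occluded or a pixel permanently covered.

**Separation:** Theorem 3.3 of [1] asserts convergence to both components whenever the singular vectors of $L$ are uniformly bounded. This cannot hold for $K\ge N$, since

$$\mathbf 1\mathbf 1^\top+0=(\mathbf 1-2e_1)\mathbf 1^\top+2e_1\mathbf 1^\top .$$

Guarantees for separation typically take the support to be random [2, 3]. Alternatively, they allow at most an $O(1/(\mu r))$ fraction of each row and column to be corrupted, where $\mu$ is the coherence of $L$ [4–6]. Chen [7] proved planted-clique hardness of separation for certain structured $L$.

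**Recovery of the sum:** Neither ambiguity nor hardness of separation prevents us from recovering $M$, which is the quantity evaluated in the experiments of [1]. The closest earlier work is by Tanner and Vary [8], whose guarantees require $K\lesssim N^2/(\mu r)^2$. At $r=\sqrt N$, this permits only $O(N)$ nonzero entries.

We locate the rank at which recovery of the sum becomes intractable for a random $L$ and an unrestricted $S$ of constant density. Our algorithm, TRIPS (TRImmed Pursuit of the Sum), works up to rank $\sqrt N$. Its measurement count is, up to a constant, the sum of the usual counts for the two separate models (Corollary 3.5).

From rank $N^{1/2+\zeta}$ on, two average-case hardness assumptions imply that no efficient stable scheme saves even a fixed fraction of the $N^2$ measurements (Theorem 3.6). The obstruction is computational, since exhaustive search still succeeds at rank proportional to $N$.

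## 2 Background

Unless stated otherwise, $c$ and $C$ are positive absolute constants. The map $\operatorname{top}_s$ keeps the $s$ entries of largest magnitude and zeroes the rest. Subscripts denote restriction to index sets.

**Joint restricted isometry:** Call $X$ an $(r,K)$-atom if $\|X\|_F\le1$ and either $\operatorname{rank}X\le r$ or $\|X\|_0\le K$. The operator $\mathcal A:\mathbb R^{N\times N}\to\mathbb R^p$ has the *joint RIP of order $(r,K)$* if

$$|\langle\mathcal AX,\mathcal AX'\rangle-\langle X,X'\rangle|\le10^{-8}\quad\text{for all atoms }X,X'.\tag{1}$$

An operator with independent $\mathcal N(0,1/p)$ entries satisfies (1) with probability $1-e^{-cp}$ once $p\ge C(rN+K\log(eN^2/K))$. Indeed, on a symmetric set of Gaussian width $w$ and radius at most 2, it changes norms by at most $C(w+u)/\sqrt p$ with probability $1-e^{-u^2}$ [9]. Apply this to sums of two atoms, for which $w^2\le C(rN+K\log(eN^2/K))$, and polarize.

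**Hardness assumptions:** A test *succeeds* if both of its error probabilities tend to zero along an infinite sequence of sizes.

*(PSV: planted sparse vector.)* Under the null law, $Y\in\mathbb R^{n\times q}$ is standard Gaussian. Under the planted law, $Y=[G,w]O^\top$, with independent $G,w,O$. Here $G$ is standard Gaussian and $O$ is Haar orthogonal. The entries of $w$ are independently $\mathcal N(0,1/\rho)$ with probability $\rho$ and zero otherwise. We assume that, for fixed $\zeta>0$, no polynomial-time test succeeds when $\rho q\ge n^{1/2+\zeta}$ and $q\le n^{1-\zeta}$. Mao and Wein [10] prove a low-degree lower bound for this detection problem.

*(LPN: learning parity with noise.)* A sample is $(t,\langle x,t\rangle+\xi\bmod 2)$. The secret $x$ and the fresh vector $t$ are uniform in $\{0,1\}^n$, and $\xi$ is Bernoulli with a fixed positive rate. We assume that, for every such rate, no test with $2^{O(n^{3/5})}$ time and samples succeeds in distinguishing these from uniform samples. The best known algorithms take time $2^{O(n/\log n)}$ [11].

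**Earlier techniques:** Our outer loop follows SpaRCS and CS with approximate projections [12]. We also use regression by hard thresholding [13] and rowwise trimming [6]. Our subspace selection combines fourth-moment certificates [14], selection variables from robust moment estimation [15], and eigenvalue rounding as in constrained PCA [16]. Stronger certificates for sparser vectors appear in [17]. The lower bound uses the interpolation of parity by which Alman and Williams [18] proved Hadamard matrices non-rigid.

## 3 TRIPS: CS recovery of the sum

We first replace coherence by a finer parameter.

**Definition 3.1 (Balanced subspace)** *Let $\kappa\ge1$. A subspace of $\mathbb R^N$ with orthogonal projector $P$ is $\kappa$-balanced if*

$$\|P\operatorname{diag}(v)P\|_F^2\le\frac{\kappa}{N}\|v\|_2^2\quad\text{for all }v\perp\mathbf 1.$$

The left side equals $v^\top(P\circ P)v$, and the nonnegative matrix $P\circ P$ has row sums $P_{ii}$. Hence the coherence bound $P_{ii}\le\mu r/N$ allows $\kappa=\mu r$. Random subspaces do much better.

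### 3.1 Algorithm

Set $\delta=2^{-7}$ and $m=2/\delta^2$. Fix an absolute constant $\gamma>0$ with

$$2(m+5)\gamma+2\sqrt{(m+5)\gamma}\le(\delta/6)^4 .$$

For $1\le K\le(\gamma N/2\kappa)^2$, define

$$d=\lfloor\gamma N/\kappa\rfloor,\quad h=\lfloor K/d\rfloor,\quad k=(m+5)d,\quad K_1=K+4hN.$$

Then $h\le d$ and $K_1\le C\kappa K$. Let $\mathcal B$ be the convex hull of all $E+F$ with $\operatorname{rank}E\le9r$, $\|F\|_0\le2K_1$, and $\|E\|_F,\|F\|_F\le1$.

**Algorithm 1: TRIPS**

The inputs include bounds $b\ge\max(\|L\|_F,\|S\|_F)$ and $\epsilon\ge\|e\|_2$, with $\epsilon>0$. Start with $\widehat L=\widehat S=0$. For $t=0,1,\dots$, while $b_t=2^{-t}b\ge10^8\epsilon$:

1. *Proxy:* $P\leftarrow\mathcal A^*(y-\mathcal A(\widehat L+\widehat S))$.
2. *Merge:* $X\leftarrow\widehat L+\widehat S+\operatorname{proj}_{b_t\mathcal B}(P)$.
3. *Denoise:* $(\widehat L,\widehat S)\leftarrow\operatorname{Denoise}(X,2t+12)$.

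**Algorithm 2: Denoise$(X,n)$, for even $n$**

Start with $I=[N]$ and the subspace $W=\{0\}$ of $\mathbb R^I$. Perform $n$ passes of the following steps.

1. *Fit:* Let $\Pi$ project onto $W$. For each column $x$ of $X_{I,:}$, start at $u=0$ and repeat $u\leftarrow\Pi(x-\operatorname{top}_{2d}(x-u))$ a total of $n$ times. Collect the results in $Y$.
2. *Trim:* Form $D$ by zeroing the $(m+2)d$ entries of largest magnitude in each row of $X_{I,:}-Y$. Form $I'$ by removing from $I$ the $(m+2)d$ rows where $D$ has largest norm.
3. *Select:* $(I,W)\leftarrow\operatorname{Select}((Y+D)_{I',:})$ and $X\leftarrow X^\top$.

Run Fit once more. Return $\widehat L=Y$, padded with zero rows, and $\widehat S=\operatorname{top}_{K_1}(X-\widehat L)$.

Each call to Select reconsiders all $N$ coordinates, so discarded rows and columns do not accumulate.

**Subspace selection:** Select$(X')$ chooses coordinates and a subspace together. Introduce formal variables $w\in\mathbb R^N$ and $Q=Q^\top\in\mathbb R^{N\times N}$. Write $D_w=\operatorname{diag}(w)$ and consider the equations

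$$w_j^2=w_j,\qquad\textstyle\sum_jw_j=N-h,\qquad Q^2=Q,\qquad D_wQ=Q.\tag{2}$$

A *pseudoexpectation* $\widetilde{\mathbb E}$ is a linear functional on polynomials of degree at most six. It satisfies $\widetilde{\mathbb E}1=1$, is nonnegative on squares, and respects all multiples of (2) within that degree. Put

$$\Delta(v)=Q\operatorname{diag}(v)Q-\frac{\langle w,v\rangle}{N-h}Q,\qquad\Omega=\widetilde{\mathbb E}D_w,\qquad\bar Q=\widetilde{\mathbb E}Q.$$

Minimize $\operatorname{tr}(X'(\Omega-\bar Q)X'^\top)$ subject to $\operatorname{tr}\bar Q\le r$ and

$$\widetilde{\mathbb E}\big[w_j\|\Delta(v)\|_F^2\big]\le\frac{4\kappa}{N}\|v\|_2^2\,\widetilde{\mathbb E}w_j\quad\text{for all }j,v.\tag{3}$$

For each $j$, (3) is one linear matrix inequality. This is therefore a semidefinite program of polynomial size.

Let $J=\{j:\Omega_{jj}\ge1/2\}$. Let $\Sigma$ be the Schur complement on $J$, defined by

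$$x^\top\Sigma x=\min_{z\in\mathbb R^{J^c}}(x,z)^\top(\Omega-\bar Q)(x,z).$$

Return $J$ and the span $W'$ of the eigenvectors of $\Sigma$ with eigenvalue at most $1/4$.

### 3.2 Performance guarantees

**Lemma 3.2** *A uniformly random $r$-dimensional subspace of $\mathbb R^N$ is $C(1+r^2/N)$-balanced with probability at least $1-Ce^{-c\sqrt N}$.*

Call $(L,S)$ *admissible* if two conditions hold:

- The columns and rows of $L$ lie in $\kappa$-balanced subspaces $U$ and $V$, respectively, of dimension at most $r$.
- $\|S\|_0\le K\le(\gamma N/2\kappa)^2$.

The singular values of $L$ are unrestricted, as are the locations and values of the nonzeros of $S$.

**Lemma 3.3** *Let $(L,S)$ be admissible, let $X=L+S+Z$, and put $\sigma=\|Z\|_F+2^{-n}\|L\|_F$. The output of* Denoise$(X,n)$ *has $\operatorname{rank}\widehat L\le8r$ and satisfies*

$$L+S-\widehat L-\widehat S\in300\sigma\mathcal B.$$

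*Moreover, $L-\widehat L$ has Frobenius norm at most $140\sigma$ outside at most $3h$ rows and $h$ columns.*

The errors $L-\widehat L$ and $S-\widehat S$ may both be large. The lemma gives their sum a different decomposition into two small pieces, which is what the next iteration needs.

**Theorem 3.4 (Convergence guarantee)** *Suppose that $\mathcal A$ has the joint RIP of order $(9r,2K_1)$ and that $(L,S)$ is admissible. After $t$ iterations of TRIPS,*

$$\|M-\widehat L-\widehat S\|_F\le2^{1-t}b.$$

*On termination this error is at most $C\epsilon$. In addition, $\widehat L$ is within $C\epsilon$ of $L$ outside $C\kappa K/N$ rows and columns.*

**Corollary 3.5 (Recovery up to rank $\sqrt N$)** *Let $1\le r\le\sqrt N$ and $1\le K\le N^2$. Let $U,V$ be uniformly random $r$-dimensional subspaces, and let $\mathcal A$ be Gaussian with*

$$p\ge C\big(rN+K\log(eN^2/K)\big).$$

*With probability at least $1-Ce^{-c\sqrt N}$, the following holds for all $L$ with columns in $U$ and rows in $V$, all $K$-sparse $S$, and all $\|e\|_2\le\epsilon$. Given $y$, $b$ and $\epsilon$, one can compute $M$ to Frobenius error $C\epsilon$ in time polynomial in $N$, $p$ and $\log(2+b/\epsilon)$.*

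**Phase transition:** For the converse, let $L=G_1G_2^\top$ with independent standard Gaussian $N\times r$ factors. A *stable scheme* consists of a constant $C_0\ge1$ and two randomized algorithms.

- The first produces, in polynomial time and independently of $L$, any linear operator with $\|\mathcal A\|\le C_0$.
- The second takes $(\mathcal A,y,\epsilon)$ and runs in time polynomial in $N$ and $1/\epsilon$.

For each fixed $K$-sparse $S$ with $\|S\|_F\le N^2$ and each $\epsilon\in(0,1)$, we require the following with probability at least $0.9$ over $L$ and both algorithms. Whenever $\|y-\mathcal A(L+S)\|_2\le\epsilon$, the output is within $C_0\epsilon$ of $L+S$.

The norm bound fixes the scale of the noise. When $K=\eta N^2$ with $\eta$ fixed, it follows from the upper RIP bound of order $K$.

**Theorem 3.6 (No efficient compression above rank $\sqrt N$)** *Assume PSV and LPN. Fix $\zeta,\eta\in(0,1/2)$, and let $r=r(N)$ be polynomial-time computable with $N^{1/2+\zeta}\le r\le N$. For $K=\lfloor\eta N^2\rfloor$, no stable scheme works for all large $N$ with $p\le(1-\eta)N^2$.*

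At the same sparsity, Corollary 3.5 gives a stable scheme with $p=O(\eta\log(1/\eta)N^2)$ when $r\le\sqrt N$. With unlimited computation, the measurement bound of that corollary remains valid for $r\le cN$ (Appendix A.5).

The proofs are in Appendices A and B.

**Computational cost:** TRIPS solves $O(\log^2(2+b/\epsilon))$ semidefinite programs with bounded feasible sets. We count real arithmetic operations and, as is customary, treat these programs and eigendecompositions as solved exactly. Linear optimization over $\mathcal B$ takes one SVD and one sort. Thus a constant number of Frank–Wolfe steps computes the projection within $10^{-4}b_t$, an error the proof allows. We make no claim of practical speed.

## 4 Applications

**Robust PCA with unrestricted outliers:** The identity operator satisfies (1). For random subspaces, $r\le\sqrt N$, and any $K\le cN^2$ corruptions, Theorem 3.4 recovers $L$ outside $O(K/N)$ rows and columns. This order is unavoidable, because $K$ corruptions can erase $\lfloor K/N\rfloor$ rows. Missing entries can be counted among the corruptions.

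**Video compressive sensing:** The foreground may be contiguous, persistent, dependent on the background, or present throughout a frame. Only its total size matters. Our guarantee does require balanced background subspaces and an operator satisfying (1). It does not cover operators that compress each frame separately.

## 5 Conclusion

A random matrix of rank at most $\sqrt N$ plus any sparse matrix can be recovered in polynomial time at the combined measurement cost of the two models. Under PSV and LPN, polynomially larger rank rules out efficient stable compression at every fixed outlier density. The lower bound does not exclude coarse approximation. The optimal measurement count for $r\gg\sqrt N$ and $K=o(N^2)$ is not determined here.

## A Proofs of the recovery guarantees

Call a subspace *spread* if $\|u_T\|_2\le\delta\|u\|_2$ for all its vectors $u$ and all $|T|\le k$. Equivalently, its projector satisfies $\|\Pi f\|_2\le\delta\|f\|_2$ for all $k$-sparse $f$.

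Define $\theta$ by

$$\theta^4=\frac{k}{N-h}+2\sqrt{\frac{\kappa k}{N}} .$$

The choice of $\gamma$ gives $6\theta\le\delta$. Taking $v=\mathbf 1_T-(|T|/N)\mathbf 1$ in Definition 3.1 gives $\|P\operatorname{diag}(\mathbf 1_T)P\|\le\theta^4\le\delta^2$. Hence $U$ and $V$ are spread.

### A.1 Proof of Lemma 3.2

For $r>N/4$, use $\kappa=N$. Otherwise, take the column space of a standard Gaussian matrix $G$ with rows $a_i\in\mathbb R^r$. With probability $1-e^{-cN}$ we have $G^\top G\succeq(N/16)I$. For $v\perp\mathbf 1$, this gives

$$\|P\operatorname{diag}(v)P\|_F\le\frac{16}{N}\Big\|\sum_iv_i(a_ia_i^\top-I)\Big\|_F.$$

We use the following consequence of [19, Theorem 1]. Suppose $n$ independent vectors in $\mathbb R^n$ have $\psi_1$ norm $O(1)$ in every unit direction. Suppose also that, with probability at least $1-e^{-\sqrt n}$, all have length $O(\sqrt n)$. Then the matrix they form has norm $O(\sqrt n)$ with probability at least $1-2e^{-c\sqrt n}$.

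Put $s=\max(r,\lceil\sqrt N\rceil)$, and extend $G$ to an $s^2\times s$ Gaussian matrix with rows $\tilde a_i$. The vectors $\operatorname{vec}(\tilde a_i\tilde a_i^\top-I)$ meet the hypotheses with $n=s^2$, by the Hanson–Wright inequality and chi-square tails. Passing to a submatrix bounds the last display by $Cs\|v\|_2/N$. Thus $\kappa=Cs^2/N$ suffices. ∎

### A.2 Subspace selection

Write $\operatorname{dist}(X,W)$ for the Frobenius distance from $X$ to the matrices with rows in $W$.

**Lemma A.1** *The output of* Select$(X')$ *has $|J^c|\le2h$ and $\dim W'\le8r$, and $W'$ is spread. For every $J_*$ of size $N-h$,*

$$\operatorname{dist}(X'_{:,J},W')\le2\operatorname{dist}(X'_{:,J_*},V|_{J_*}).$$

*Proof. Feasibility.* Take $w=\mathbf 1_{J_*}$, and let $Q$ project onto $D_wV$. Let $A$ be an orthonormal basis of $V$. Spreadness gives $\Gamma=A^\top D_wA\succeq I/2$. The vector

$$\tilde v=D_wv-\frac{\langle w,v\rangle}{N-h}w$$

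is orthogonal to $\mathbf 1$ and has norm at most $\|v\|_2$. Therefore

$$\|\Delta(v)\|_F=\|\Gamma^{-1/2}A^\top\operatorname{diag}(\tilde v)A\Gamma^{-1/2}\|_F\le2\sqrt{\kappa/N}\,\|v\|_2.$$

Evaluation at $(w,Q)$ is thus feasible, with objective $\operatorname{dist}(X'_{:,J_*},V|_{J_*})^2$.

*A weighted bound.* Modulo (2), each of $Q$, $D_w-Q$ and $I-D_w$ equals its square. Hence $0\preceq\bar Q\preceq\Omega\preceq I$. We claim that

$$x^\top\bar Qx\le\theta^2x^\top\Omega x\quad\text{for every }k\text{-sparse }x.\tag{4}$$

Let $T=\operatorname{supp}x$, $z=D_wx$, $\Delta=\Delta(\mathbf 1_T)$, and $s=x^\top\Omega x=\widetilde{\mathbb E}\|z\|_2^2$. Modulo (2), $x^\top Qx=\langle z_T,(Qx)_T\rangle$. Cauchy–Schwarz gives

$$(x^\top\bar Qx)^2\le s\,\widetilde{\mathbb E}\|(Qx)_T\|_2^2=s\Big(\widetilde{\mathbb E}[z^\top\Delta z]+\frac1{N-h}\sum_{j\in T}\widetilde{\mathbb E}[w_jx^\top Qx]\Big).$$

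Each term of the sum is at most $x^\top\bar Qx\le s$, because $\widetilde{\mathbb E}[(1-w_j)^2\|Qx\|_2^2]\ge0$. By Lagrange's identity, $\|\Delta\|_F^2\|z\|_2^2-\|\Delta z\|_2^2$ is a sum of squares of degree six. So (3) gives

$$\big(\widetilde{\mathbb E}[z^\top\Delta z]\big)^2\le s\sum_jx_j^2\,\widetilde{\mathbb E}\big[w_j\|\Delta\|_F^2\big]\le\frac{4\kappa k}{N}s^2.$$

Together these bounds prove (4).

*Rounding.* Since $\sum_j(1-\Omega_{jj})=h$, we have $|J^c|\le2h\le k$. For $x\in\mathbb R^J$ and $z\in\mathbb R^{J^c}$, (4) gives

$$(x,z)^\top\bar Q(x,z)\le2x^\top\bar Q_{JJ}x+2\theta^2z^\top\Omega_{J^cJ^c}z.$$

As $2\theta^2\le1$, it follows that $\Sigma\succeq\Omega_{JJ}-2\bar Q_{JJ}$. Also $0\preceq\Sigma\preceq\Omega_{JJ}$. Thus $Q^\circ=\Omega_{JJ}-\Sigma$ satisfies $0\preceq Q^\circ\preceq I$ and $Q^\circ\preceq2\bar Q_{JJ}$.

Every unit $u\in W'$ has $u^\top Q^\circ u\ge1/4$. Hence $\dim W'\le4\operatorname{tr}Q^\circ\le8r$.

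Fix $T\subset J$ with $|T|\le k$, and let the unit vector $u\in W'$ maximize $\nu=\|u_T\|_2$. Since $\Sigma u\in W'$ has norm at most $1/4$,

$$\nu/2\le\|(\Omega_{JJ}u)_T\|_2\le\|(\Sigma u)_T\|_2+\|(Q^\circ u)_T\|_2\le\nu/4+\sqrt2\,\theta.$$

So $\nu\le6\theta\le\delta$. Finally, every row $x$ of $X'$ obeys

$$\operatorname{dist}(x_J,W')^2\le4x_J^\top\Sigma x_J\le4x^\top(\Omega-\bar Q)x.$$

Sum over the rows and compare with the feasible point above. ∎

### A.3 Proof of Lemma 3.3

Call a row or column *heavy* if it contains more than $d$ nonzeros of $S$, and *light* otherwise. The sets $R_1$ of heavy rows and $R_2$ of heavy columns each have at most $h$ elements. Write $\|\cdot\|_\flat$ for the Frobenius norm over light columns.

By Lemma A.1, every state $(I,W)$ has $|I^c|\le2h$ and $W$ spread. Define its error by

$$\tau=\min\{\|(L_{I,:}-L^\circ)_{I\setminus R_1,:}\|_F:\ L^\circ\text{ has columns in }W\}.$$

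We show that one pass produces a state whose error $\tau'$, defined in the same way for $L^\top$, satisfies

$$\tau'\le\tau/2+64\sigma.\tag{5}$$

Let $L^\circ$ be the minimizer. By spreadness, it is unique and has norm at most $2\|L\|_F$. It is obtained by applying one linear map to every column of $L$. Consequently *all* its rows lie in $V$, including the heavy ones.

Let $G$ equal $L-L^\circ$ on the rows $I\setminus R_1$ and zero on $I\cap R_1$. Its rows lie in $V$, its columns are orthogonal to $W$, and $\|G\|_F=\tau$. Put $a=4\delta\tau+4\sigma$.

*Fit.* A light column of $X_{I,:}$ has the form $x=\ell^\circ+g+z+f$. The first three terms are columns of $L^\circ$, $G$ and $Z_{I,:}$, and $f$ is $2d$-sparse. For any $v$, the difference $\operatorname{top}_{2d}(f+v)-f$ is $4d$-sparse and has norm at most $2\|v\|_2$. Since $\Pi g=0$, one update gives

$$\|u^+-\ell^\circ\|_2\le\|z\|_2+2\delta\big(\|g\|_2+\|z\|_2+\|u-\ell^\circ\|_2\big).$$

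After $n$ updates, the error is at most $2^{-n}\|\ell^\circ\|_2+4\delta\|g\|_2+3\|z\|_2$. Hence

$$\|Y-L^\circ\|_\flat\le4\delta\tau+3\sigma.\tag{6}$$

*Trim, light rows.* Let $B$ equal $L^\circ-Y+Z_{I,:}$ on light columns and zero elsewhere, so that $\|B\|_F\le a$. For $i\in I\setminus R_1$, the residual row $X_i-Y_i$ equals $G_i+B_i$ outside $\Lambda_i=\operatorname{supp}S_i\cup R_2$. This set has at most $2d$ elements.

At least $md$ of the zeroed entries lie outside $\Lambda_i$. Every retained entry therefore has magnitude at most $\|G_i+B_i\|_2/\sqrt{md}$.

Consider the union of $\Lambda_i$ and the zeroed positions, which has size at most $k$. On it, $D_i$ has norm at most $\delta\|G_i+B_i\|_2$, and $G_i$ has norm at most $\delta\|G_i\|_2$. Off it, $D_i-G_i=B_i$. Therefore

$$\|(D-G)_{I\setminus R_1,:}\|_F\le2\|B\|_F+2\delta\tau\le3a.\tag{7}$$

*Trim, heavy rows.* At least $md$ of the removed rows are light. By (7), each retained row of $D$ has norm at most $(\tau+3a)/\sqrt{md}$. At most $d$ retained rows are heavy, so

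$$\|D_{I'\cap R_1,:}\|_F\le\delta(\tau+3a)\le a.\tag{8}$$

*Select.* Put $X'=(Y+D)_{I',:}$ and $L'=(L^\circ+G)_{I',:}$. The rows of $L'$ lie in $V$, and its light rows agree with $L$. By (6)–(8), $\|X'-L'\|_\flat\le5a$.

Apply Lemma A.1 with $J_*$ consisting of light columns. It gives $\operatorname{dist}(X'_{:,J},W')\le10a$, and hence

$$\operatorname{dist}\big(L_{I'\setminus R_1,\,J\setminus R_2},\,W'|_{J\setminus R_2}\big)\le15a.$$

Let $\Pi'$ project onto the orthogonal complement of $W'|_{J\setminus R_2}$. The columns of $L_{:,J\setminus R_2}\Pi'$ lie in $U$. The last display omits at most $3h+(m+2)d\le k$ of its rows. Spreadness of $U$ gives

$$\tau'=\|L_{:,J\setminus R_2}\Pi'\|_F\le15a/\sqrt{1-\delta^2}\le16a,$$

which is (5).

*Output.* Initially $\tau\le\|L\|_F$, so after $n$ passes $\tau\le129\sigma$. Let $E$ equal $L-\widehat L$ on $(I\setminus R_1)\times R_2^c$ and zero elsewhere. It has rank at most $9r$, and (6) gives $\|E\|_F\le\tau+a\le140\sigma$.

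The matrix $F_0=L+S-\widehat L-E$ has at most $K+4hN=K_1$ nonzeros. Since $X-\widehat L=F_0+E+Z$, thresholding gives $\|F_0-\widehat S\|_F\le2\|E+Z\|_F\le282\sigma$. The required decomposition is $E+(F_0-\widehat S)$. ∎

### A.4 Proofs of Theorem 3.4 and Corollary 3.5

We show by induction that $D=M-\widehat L-\widehat S$ lies in $b_t\mathcal B$ after $t$ iterations. This holds at $t=0$.

Let $\widehat D$ be the projection of the proxy onto $b_t\mathcal B$. The projection inequality, (1), and bilinearity give

$$\|\widehat D-D\|_F^2\le\langle\widehat D-D,(\mathcal A^*\mathcal A-I)D+\mathcal A^*e\rangle\le8\cdot10^{-8}b_t^2+6b_t\epsilon\le14\cdot10^{-8}b_t^2.$$

Even with a projection error of $10^{-4}b_t$, we obtain $\|X-M\|_F\le b_t/1200$. Also $2^{-2t-12}\|L\|_F\le b_t/1200$. Lemma 3.3 applies with $\sigma\le b_t/600$ and completes the induction.

Elements of $\mathcal B$ have norm at most 2, which gives the error bounds. The assertion about $\widehat L$ follows from the last part of Lemma 3.3, or from $\|L\|_F\le b$ if the loop is never entered. This proves the theorem.

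For the corollary, Lemma 3.2 makes $\kappa$ an absolute constant. If $K\le(\gamma N/2\kappa)^2$, combine the theorem with the Gaussian bound of Section 2. Otherwise, a large enough $C$ forces $p\ge4N^2$. Then $\mathcal A$ has least singular value at least $1/4$ with probability $1-e^{-cp}$, and least squares suffices. ∎

### A.5 Unlimited computation

Set $\kappa=1$ in the parameters and decrease $\gamma$ if necessary. For a Gaussian $N\times r$ matrix, a union bound shows that all $k$-row submatrices have norm at most $\sqrt r+C\sqrt{k\log(eN/k)}$, with probability $1-e^{-cN}$. For $r\le cN$, its least singular value is at least $\sqrt N/2$ with similar probability. Thus $U$ and $V$ are spread with $\delta/2$ in place of $\delta$. Their restrictions to any $N-h$ coordinates are then spread.

Replace Select by exact minimization of $\operatorname{dist}(X'_{:,J},W')$ over all $|J|=N-h$ and all spread $W'$ of dimension at most $r$. The conclusions of Lemma A.1 hold immediately. Sections A.3 and A.4 used only these conclusions and spreadness, so their recovery bounds hold for $r\le cN$.

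## B Proof of Theorem 3.6

Notation is local to this appendix. We construct a valid input that is computationally indistinguishable from a low-rank matrix plus a small, incompressible perturbation.

Suppose that a stable scheme exists. Let $n\to\infty$, and set $N=\lfloor2^{n^{3/5}}\rfloor$ and $\beta=N^{-4}$. Define a polynomial-time test $\psi(H)$ as follows. Draw $\mathcal A$ and decode $\mathcal A(H)$ with $\epsilon=2C_0N\beta^2$. Accept if the result is within $C_1N\beta^2$ of $H$, where $C_1=2C_0^2+2$.

Fix an integer $J$ with $100\,C_12^{-J\eta}<1$.

For a matrix $Y$ with $2N$ rows, let $\Phi(Y)=Y_{\rm top}Y_{\rm bottom}^\top$, using its two halves. This map is invariant under right multiplication by orthogonal matrices, and it is additive over columns.

### B.1 A pseudorandom matrix close to low rank

Draw independent uniform vectors $t_j,x_{c,i}\in\{0,1\}^n$ for $i,j\in[N]$ and $0\le c<J$. With independent Bernoulli$(\eta')$ bits $\xi_{cij}$, put

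$$Z_{ij}=\sum_{c=0}^{J-1}2^c\big[(\langle x_{c,i},t_j\rangle+\xi_{cij})\bmod2\big].$$

Choose the constants $\eta'$ and $\lambda$ so that $J(\eta'+\lambda^{-2})\le\eta/200$. Let $f$ interpolate $s\bmod2$ on the integers with $|s-n/4|\le\lambda\sqrt n$. Its degree is at most $D=\lfloor2\lambda\sqrt n\rfloor$. Define

$$B_{ij}=\sum_c2^cf(\langle x_{c,i},t_j\rangle),$$

with the inner product taken over the integers. That inner product is Binomial$(n,1/4)$. Chebyshev's and Markov's inequalities give

$$\Pr\big(\|B-Z\|_0\le\eta N^2/2\big)\ge0.99.\tag{9}$$

On Boolean vectors,

$$f(\langle x,t\rangle)=\sum_{|T|\le D}\alpha_{|T|}\prod_{u\in T}x_u\prod_{u\in T}t_u,$$

where $\alpha_j$ is the $j$th finite difference of $f$ at zero. Lagrange's formula gives $|\alpha_j|\le2^D(D+1)n^D$. Both this bound and the number of terms are $\exp(O(\sqrt n\log n))=N^{o(1)}$. We can therefore compute vectors $b_a\in\mathbb R^{2N}$ with

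$$B=\sum_{a=1}^{\ell}\Phi(b_a),\qquad\ell=N^{o(1)},\qquad\|b_a\|_2\le N.$$

### B.2 Hiding its factors in corrupted rows and columns

Set $\rho=N^{-\zeta/2}$. Independently draw:

- vectors $w_1,\dots,w_\ell\in\mathbb R^{2N}$ with the sparse law of PSV;
- standard Gaussian vectors $g_1,\dots,g_\ell\in\mathbb R^{2N}$;
- standard Gaussian matrices $G\in\mathbb R^{2N\times r}$ and $\Xi\in\mathbb R^{N\times N}$.

For $0\le a\le\ell$, define

$$H_a=\Phi(G)+\sum_{u\le a}\Phi(w_u+\beta b_u)+\sum_{u>a}\Phi(g_u)+\beta^2(\Xi-Z).$$

Let $H_*$ be $H_0$ with the entries of $Z$ replaced by independent uniform elements of $\{0,\dots,2^J-1\}$. Write $\pi_a$ and $\pi_*$ for the corresponding acceptance probabilities of $\psi$.

*The test accepts $H_\ell$.* We have $H_\ell=L+S+\beta^2\Xi$, where $L=\Phi(G)$ has exactly the required law and

$$S=\sum_{a=1}^\ell\big[\Phi(w_a+\beta b_a)-\beta^2\Phi(b_a)\big]+\beta^2(B-Z).$$

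The $a$th bracket vanishes outside the rows and columns indexed by the support of $w_a$. Together the brackets have at most $2\rho\ell N^2=o(N^2)$ nonzeros in expectation. By (9), $S$ is $K$-sparse with probability at least $0.99-o(1)$.

With probability $1-o(1)$, we also have $\|S\|_F\le N^2$ and $\|\Xi\|_F\le2N$. Since $S$ is independent of $L$ and $\mathcal A$, stability gives $\pi_\ell\ge0.85$ for large $N$.

*The test rejects $H_*$.* Condition on $\mathcal A$, the decoder's coins, $G$, and the $g_u$. The matrix $X=\Xi-Z$ has density at most $2^{(1-J)N^2}$. Its norm is at most $2^{J+1}N$ with probability $1-o(1)$.

Let $s=\dim\ker\mathcal A\ge\eta N^2$. The decoder's output is constant on each translate of the kernel. The accepted values of $X$ in that translate therefore lie in a ball of radius $C_1N$.

A ball of radius $RN$ in dimension $j\le N^2$ has volume at most $5^{N^2}R^j$. Fubini's theorem gives

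$$\pi_*\le o(1)+2^{(1-J)N^2}\,25^{N^2}\,2^{(J+1)(N^2-s)}C_1^s\le o(1)+(100\,C_12^{-J\eta})^{N^2}=o(1).$$

It follows that either $\pi_0-\pi_*\ge0.4$ infinitely often, or $\pi_\ell-\pi_0\ge0.4$ infinitely often.

### B.3 The first case contradicts LPN

The matrix $H_0$ depends on the parity data only through $Z$, which is assembled from $JN$ rows of bits.

Given $N$ challenge samples, use their vectors as the $t_j$ and their labels as one of these rows, chosen uniformly. Generate the earlier rows with fresh secrets and noise, and fill the later rows with uniform bits. Assemble the matrix as in $H_0$ and apply $\psi$. By telescoping, the acceptance probabilities for LPN and uniform samples differ by at least $0.4/(JN)$.

Repeat this on $N^3$ fresh batches. In each batch, add $\langle x',t_j\rangle$ to the labels modulo 2, for a fresh uniform $x'$. This makes the batches independent. Compare the acceptance frequency with that on simulated uniform samples. Hoeffding's inequality gives a successful test in time $N^{O(1)}=2^{O(n^{3/5})}$, contradicting LPN.

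### B.4 The second case contradicts PSV

Take a PSV instance with $q=r+1$ columns and $n_0=2NT$ rows, where $T=\lceil N^{\zeta/4}\rceil$. We have $\rho q\ge N^{1/2+\zeta/2}$ and $q\le N+1$. Hence $\rho q\ge n_0^{1/2+\zeta'}$ and $q\le n_0^{1-\zeta'}$ for some fixed $\zeta'>0$.

Split the instance into $T$ blocks of $2N$ rows. Under the planted law, let $o$ be the last column of $O$. Conditional on $O$, the blocks are independent and identically distributed.

We need to add $\beta b_a$ to the planted vector without knowing $o$. It will suffice to guess one scalar, common to all blocks.

Let $s$ range over the multiples of $N^{-12}$ in $[-\beta q,\beta q]$. For each $s$ and each block $Y$, choose $a$ uniformly in $[\ell]$ and generate all auxiliary variables afresh. Apply $\psi$ to

$$\Phi(Y+s\,b_ae_1^\top)+\sum_{u<a}\Phi(w_u+\beta b_u)+\sum_{u>a}\Phi(g_u)+\beta^2(\Xi-Z).\tag{10}$$

We use the fact that shifting a standard Gaussian vector by $v$ changes its law by at most $\|v\|_2$ in total variation.

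*Null law.* The shift of $Y$ has norm at most $|s|N=O(N^{-2})$. For every $s$, and conditional on $a$, the law of (10) is thus within $O(N^{-2})$ of that of $H_{a-1}$.

*Planted law.* With probability $1-O(q^{-1/2})$, the first coordinate of $o$ satisfies $|o_1|\ge1/q$. Fix such an $O$. Some grid point then has $|so_1-\beta|\le N^{-12}$. Write $YO=[G,w]$, and let $(v^\top,o_1)$ be the first row of $O$. Then

$$\Phi(Y+s\,b_ae_1^\top)=\Phi(G+s\,b_av^\top)+\Phi(w+so_1b_a).$$

Removing the shift of $G$ costs $O(N^{-2})$ in total variation. Replacing $so_1$ by $\beta$ changes the second term by $O(N^{-10})$ in expected Frobenius norm. The independent noise $\beta^2\Xi=N^{-8}\Xi$ absorbs that change at a further cost of $O(N^{-2})$. For this $s$, the law of (10) is therefore within $O(N^{-2})$ of that of $H_a$.

Averaging over $a$, the acceptance probability at this grid point exceeds its null value by

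$$\frac{\pi_\ell-\pi_0}{\ell}-O(N^{-2})\ge\frac{0.3}{\ell}.$$

Declare "planted" if, for some $s$, the acceptance frequency over the $T$ blocks exceeds that over $T$ simulated Gaussian blocks by $0.15/\ell$. By Hoeffding's inequality and a union bound over the grid, both error probabilities are at most

$$o(1)+N^{O(1)}\exp(-\Omega(T/\ell^2))=o(1).$$

The test runs in polynomial time, contradicting PSV. ∎
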